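# A Short Proof of the Mean Square Error Bound for Stochastic Hypergradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic implicit differentiation (SID) estimates the gradient of a bilevel objective from the outputs of two stochastic solvers. Grazzi, Pontil and Salzo (2021) bounded its mean square error for arbitrary solvers by combining a bias estimate, two variance estimates and a perturbation bound for a linear system. We derive their theorem from one algebraic identity and one expansion of a square. The argument needs no additional assumptions and gives smaller constants. A scalar example shows that the resulting bound is attained.

## 1 Introduction

We consider bilevel problems whose lower level is a fixed-point equation,

$$
\min_{\lambda\in\Lambda} f(\lambda):=E(w(\lambda),\lambda)\qquad\text{subject to}\qquad w(\lambda)=\Phi(w(\lambda),\lambda), \tag{1}
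$$

where $\Phi(\cdot,\lambda)$ is a contraction. Examples arise in hyperparameter tuning and meta-learning. To evaluate the hypergradient $\nabla f(\lambda)$, one finds the fixed point, solves a linear system, and multiplies the solution by a Jacobian of $\Phi$. SID replaces each of these operations with a stochastic approximation.

The main result of Grazzi et al. (2021), their Theorem 3.4, bounds the mean square error (MSE) of SID in terms of the accuracies of the two solvers. Its proof splits the MSE into bias and variance, splits the variance again, and devotes a theorem to each of the three pieces. It also needs a lemma comparing the solutions of the linear system at the exact and the approximate fixed point.

This note makes two contributions.

- **A direct proof** (Theorem 3.2). We multiply the linear system by the exact Jacobian $w'(\lambda)$. This expresses the effect of the lower-level error through increments of two Lipschitz maps, so no two linear systems need to be compared. We then average over the last sample with both solver outputs held fixed, so the mean and variance of the solvers never enter.
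- **The exact worst case** (Theorem 3.3). The proof replaces the numerical constants $6,8,8$ of the original bound by $3,3,3$ and halves its limiting value. Before its squares are expanded, our bound holds with equality in a scalar problem.

Theorems 3.1 and 3.3 are proved in the supplementary material. No proof relies on a cited result.

**Related Work.** Deterministic error bounds for approximate implicit differentiation were given by Pedregosa (2016), Ghadimi and Wang (2018) and Grazzi et al. (2020). Ehrhardt and Roberts (2023, Theorem 10) obtain one similar in form to our inequality (13), using Lipschitz continuity of the inverse Hessian.

In the stochastic setting, Grazzi et al. (2023) extend the MSE bound to mini-batches and retain the proof in three pieces. Grazzi et al. (2024) treat nonsmooth maps, again by comparing linear systems. Arbel and Mairal (2022, Proposition 4) bound bias and variance separately for strongly convex lower-level problems.

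Both devices used here have precedents. Pairing an equation with the solution of its dual is classical in adjoint error analysis (Christianson, 1994; Pierce and Giles, 2000; Griewank and Walther, 2008, Chapter 15). For hypergradients, the solution Jacobian appears in the first-order error analysis of Ye et al. (2024, Proposition 3), and it multiplies the linear-system residual in Chen et al. (2026, Section IV). El Khoury et al. (2026) give an exact bias identity for a corrected gradient estimator. Averaging over a fresh sample with all iterates fixed is routine for stochastic gradient methods (Bottou et al., 2018), including bilevel ones (Dagréou et al., 2022). The same separation of Jacobian noise from linear-solver error appears in Bohne et al. (2026, Proposition 3.3). Our contribution is to combine these devices into a proof of the full SID theorem with an attained bound.

**Notation.** Vectors carry the Euclidean norm and matrices the spectral norm. The symbols $\nabla_i$ and $\partial_i$ stand for the gradient and the Jacobian in the $i$-th argument. We fix an arbitrary $\lambda\in\Lambda\subseteq\mathbb R^m$, write $w^*=w(\lambda)$, and suppress $\lambda$ from arguments and subscripts. All constants may depend on it.

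| Symbol | Meaning |
|---|---|
| $q$ | contraction constant of $\Phi$ |
| $L_E$ | Lipschitz constant of $E$ in $w$ |
| $\mu_i,\ \nu_i$ | Lipschitz constants of $\nabla_iE,\ \partial_i\Phi$ in $w$ |
| $L_\Phi$ | $\lVert\partial_2\Phi(w^*)\rVert$ |
| $m_2$ | variance bound for $\partial_2\hat\Phi$ |
| $\rho(t),\ \sigma(k)$ | mean square accuracies of the two solvers |

## 2 The Stochastic Hypergradient Estimator

We recall the setting of Grazzi et al. (2021), keeping only those hypotheses that the proof uses.

**Assumption A.** The maps $\Phi:\mathbb R^d\times\mathbb R^m\to\mathbb R^d$ and $E:\mathbb R^d\times\mathbb R^m\to\mathbb R$ are differentiable. As functions of $w\in\mathbb R^d$, they satisfy the following.

1. $\|\partial_1\Phi(w)\|\le q<1$ everywhere.
2. $\partial_i\Phi$ is $\nu_i$-Lipschitz for $i=1,2$.
3. $\nabla_iE$ is $\mu_i$-Lipschitz for $i=1,2$.
4. $E$ is $L_E$-Lipschitz, so that $\|\nabla_1E(w)\|\le L_E$.

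Implicit differentiation of (1) gives the Jacobian $J=w'(\lambda)$ and the hypergradient:

$$
J=\partial_2\Phi(w^*)+\partial_1\Phi(w^*)J,\qquad \nabla f=\nabla_2E(w^*)+J^\top\nabla_1E(w^*). \tag{2}
$$

For $w\in\mathbb R^d$, let $v(w)$ solve the linear system

$$
v(w)=\nabla_1E(w)+\partial_1\Phi(w)^\top v(w). \tag{3}
$$

Since $q<1$, the matrix $I-\partial_1\Phi(w)$ has trivial kernel, so these equations determine $J$ and $v(w)$ uniquely. Eliminating $J$ from (2) gives the usual formula $\nabla f=\nabla_2E(w^*)+\partial_2\Phi(w^*)^\top v(w^*)$. SID evaluates a sampled version of this formula,

$$
g(w,v,\zeta):=\nabla_2E(w)+\partial_2\hat\Phi(w,\zeta)^\top v. \tag{4}
$$

**Assumption B.** The map $\hat\Phi(w,\lambda,z)$ is measurable, and differentiable in $(w,\lambda)$. The random variable $\zeta$ satisfies, for every $w\in\mathbb R^d$,

$$
\mathbb E[\partial_2\hat\Phi(w,\zeta)]=\partial_2\Phi(w),\qquad \mathbb E\|\partial_2\hat\Phi(w,\zeta)-\partial_2\Phi(w)\|^2\le m_2.
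$$

> **Algorithm 1: SID** (Grazzi et al., 2021)
>
> 1. Run a stochastic solver for $t$ steps to obtain an approximation $w_t$ of $w^*$.
> 2. Run a stochastic solver for $k$ steps on (3), with $w=w_t$, to obtain $v_k(w_t)$.
> 3. Draw $\zeta$ and return $\hat\nabla f:=g(w_t,v_k(w_t),\zeta)$.

## 3 A Sharp Mean Square Error Bound for SID

Our goal is to bound $\mathrm{MSE}:=\mathbb E\|\hat\nabla f-\nabla f\|^2$. The solvers enter only through the next hypothesis.

**Assumption C.** For all $t,k\ge1$, the output $w_t$, the solver $v_k(\cdot)$ and the sample $\zeta$ are mutually independent, and

$$
\mathbb E\|w_t-w^*\|^2\le\rho(t),\qquad \mathbb E\|v_k(w)-v(w)\|^2\le\sigma(k)\quad\text{for every }w\in\mathbb R^d.
$$

Here $v_k(\cdot)$ is a jointly measurable random function. By independence and Fubini's theorem,

$$
\zeta\ \text{is independent of}\ (w_t,v_k(w_t)),\qquad \mathbb E\big[\|v_k(w_t)-v(w_t)\|^2\,\big|\,w_t\big]\le\sigma(k). \tag{5}
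$$

Grazzi et al. (2021) phrase independence for each fixed $w$ and apply it in the form (5), in the proofs of their Theorems 3.1 and 3.2. We use it only in this same form.

Taking norms in (2) and (3) gives $\|J\|\le L_\Phi+q\|J\|$ and $\|v(w)\|\le L_E+q\|v(w)\|$. Hence

$$
\|J\|\le\frac{L_\Phi}{1-q},\qquad \|v(w)\|\le R:=\frac{L_E}{1-q}. \tag{6}
$$

The lower-level error will be weighted by the constant

$$
c:=\mu_2+\mu_1\|J\|+(\nu_2+\nu_1\|J\|)R\ \le\ \mu_2+\frac{\mu_1L_\Phi+\nu_2L_E}{1-q}+\frac{\nu_1L_EL_\Phi}{(1-q)^2}=:c_1, \tag{7}
$$

where $c_1$ is the constant of the original theorem. We first treat fixed inputs, for which $\zeta$ is the only source of randomness.

**Theorem 3.1 (Fixed inputs).** *Under Assumptions A and B, let $w,v\in\mathbb R^d$, $\Delta=\|w-w^*\|$ and $\varepsilon=\|v-v(w)\|$. Then*

$$
\mathbb E\|g(w,v,\zeta)-\nabla f\|^2\le(c\Delta+L_\Phi\varepsilon+\nu_2\Delta\varepsilon)^2+m_2(R+\varepsilon)^2. \tag{8}
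$$

Averaging (8) over the solver outputs gives the main result.

**Theorem 3.2 (MSE bound for SID).** *Under Assumptions A, B and C, let $t,k\ge1$ and write $\rho=\rho(t)$, $\sigma=\sigma(k)$. Then*

$$
\mathrm{MSE}\le\big(c\sqrt\rho+L_\Phi\sqrt\sigma+\nu_2\sqrt{\rho\sigma}\big)^2+m_2\big(R+\sqrt\sigma\big)^2, \tag{9}
$$

*and consequently*

$$
\mathrm{MSE}\le\frac{2m_2L_E^2}{(1-q)^2}+3c_1^2\rho+(3L_\Phi^2+2m_2)\sigma+3\nu_2^2\rho\sigma. \tag{10}
$$

*If $\rho(t)\to0$ and $\sigma(k)\to0$, then $\limsup_{t,k\to\infty}\mathrm{MSE}\le m_2L_E^2/(1-q)^2$.*

*Proof.* Let $\Delta=\|w_t-w^*\|$ and $\varepsilon=\|v_k(w_t)-v(w_t)\|$. By (5), we may apply (8) conditionally on $(w_t,v_k(w_t))$, so

$$
\mathrm{MSE}\le\mathbb E\big[(c\Delta+L_\Phi\varepsilon+\nu_2\Delta\varepsilon)^2\big]+m_2\,\mathbb E\big[(R+\varepsilon)^2\big].
$$

Assumption C and (5) give

$$
\mathbb E[\Delta^2]\le\rho,\qquad \mathbb E[\varepsilon^2]\le\sigma,\qquad \mathbb E[\Delta^2\varepsilon^2]=\mathbb E\big[\Delta^2\,\mathbb E[\varepsilon^2\mid w_t]\big]\le\rho\sigma.
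$$

The triangle inequality in $L^2$ now yields (9), and with it the limit statement. For (10), use $c\le c_1$ and $(a_1+\dots+a_n)^2\le n(a_1^2+\dots+a_n^2)$ with $n=3$ and $n=2$. ∎

In our notation, Theorem 3.4 of Grazzi et al. (2021) states that

$$
\mathrm{MSE}\le\frac{2m_2L_E^2}{(1-q)^2}+6c_1^2\rho+(8L_\Phi^2+2m_2)\sigma+8\nu_2^2\rho\sigma, \tag{11}
$$

with limiting bound $2m_2L_E^2/(1-q)^2$. Each term of (10) is at most the corresponding term of (11), so Theorem 3.2 contains that result in full. The next theorem shows that the argument leading to (9) loses nothing in the worst case.

**Theorem 3.3 (Sharpness).** *Let $q\in[0,1)$ and $L_E,L_\Phi,\mu_2,\nu_2,m_2,\rho,\sigma\ge0$. There are a problem with $d=m=1$ and two solvers that satisfy Assumptions A, B and C at $\lambda=0$, with these constants and with $\mu_1=\nu_1=0$, for which (9) is an equality.*

Every problem has $c\ge\nu_2R$, and in Theorem 3.3 the constant $c=c_1=\mu_2+\nu_2R$ takes every such value. Thus (9) is the smallest possible bound in terms of $c,L_\Phi,\nu_2,m_2,R,\rho$ and $\sigma$.

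**Remark 3.1.** The bias estimate of Grazzi et al. (2021, Theorem 3.1(ii)) is a by-product of the proof. Averaging inequality (13) below over the solver outputs, with the same three moment bounds, gives

$$
\|\mathbb E[\hat\nabla f]-\nabla f\|\le c\sqrt\rho+L_\Phi\sqrt\sigma+\nu_2\sqrt{\rho\sigma}.
$$

**Remark 3.2.** The matrix $J$ is used only in the analysis, and SID never computes it. For families of problems in which $\|J\|$, $L_E$, $\mu_i$ and $\nu_i$ stay bounded as $q\to1$, we have $c=O((1-q)^{-1})$, whereas $c_1$ can be of order $(1-q)^{-2}$.

## 4 Conclusions and Future Work

The MSE bound for SID follows from an estimate for fixed solver outputs and the triangle inequality in $L^2$. This route removes the perturbation lemma and the separate bias and variance theorems, and it identifies the exact worst case. Any solver rates satisfying Assumption C can be inserted into (9).

It would be interesting to know whether replacing $L_\Phi/(1-q)$ by $\|w'(\lambda)\|$ also improves the dependence on conditioning in analyses of complete bilevel algorithms.

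# Supplementary Material

## A Proofs of Section 3

### A.1 Proof of Theorem 3.1

Define

$$
P(w):=\nabla_2E(w)+J^\top\nabla_1E(w),\qquad Q(w):=\partial_2\Phi(w)+\partial_1\Phi(w)J.
$$

These maps are Lipschitz with constants $\mu_2+\mu_1\|J\|$ and $\nu_2+\nu_1\|J\|$, and (2) says that $P(w^*)=\nabla f$ and $Q(w^*)=J$.

By (3), the vector $J^\top\big(\nabla_1E(w)+\partial_1\Phi(w)^\top v(w)-v(w)\big)$ is zero. Adding it to $D:=\nabla_2E(w)+\partial_2\Phi(w)^\top v-\nabla f$ gives the identity

$$
D=P(w)-P(w^*)+\big(Q(w)-Q(w^*)\big)^\top v(w)+\partial_2\Phi(w)^\top\big(v-v(w)\big). \tag{12}
$$

Since $\|v(w)\|\le R$ and $\|\partial_2\Phi(w)\|\le L_\Phi+\nu_2\Delta$, it follows that

$$
\|D\|\le c\Delta+(L_\Phi+\nu_2\Delta)\varepsilon. \tag{13}
$$

Finally, $g(w,v,\zeta)-\nabla f=D+N^\top v$, where $N:=\partial_2\hat\Phi(w,\zeta)-\partial_2\Phi(w)$ has mean zero and $D,v$ are deterministic. Expanding the square and using $\|v\|\le R+\varepsilon$, we get

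$$
\mathbb E\|g(w,v,\zeta)-\nabla f\|^2=\|D\|^2+\mathbb E\|N^\top v\|^2\le\|D\|^2+m_2(R+\varepsilon)^2.
$$

Together with (13), this proves (8). ∎

### A.2 Proof of Theorem 3.3

Let $\zeta=\pm\sqrt{m_2}$ with equal probabilities, and set

$$
E(w,\lambda)=(L_E+\mu_2\lambda)w,\qquad \hat\Phi(w,\lambda,\zeta)=qw+\lambda(L_\Phi+\nu_2w+\zeta),\qquad \Phi=\mathbb E[\hat\Phi].
$$

Let $\Lambda$ be a closed interval around $0$ on which $|q+\nu_2\lambda|<1$. Use the deterministic solvers $w_t=w^*+\sqrt\rho$ and $v_k(w)=v(w)+\sqrt\sigma$.

At $\lambda=0$, Assumptions A, B and C hold with the prescribed constants, and

$$
w^*=0,\qquad v(w)\equiv R,\qquad \nabla f=L_\Phi R,\qquad c=\mu_2+\nu_2R.
$$

Therefore

$$
\begin{aligned}
\hat\nabla f-\nabla f&=\mu_2\sqrt\rho+(L_\Phi+\nu_2\sqrt\rho+\zeta)(R+\sqrt\sigma)-L_\Phi R\\
&=\big(c\sqrt\rho+L_\Phi\sqrt\sigma+\nu_2\sqrt{\rho\sigma}\big)+\zeta\,(R+\sqrt\sigma).
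\end{aligned}
$$

Since $\mathbb E[\zeta]=0$ and $\mathbb E[\zeta^2]=m_2$, the mean square of this expression equals the right-hand side of (9). ∎
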